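# Signature Moments of Polynomial Lifts of Fractional Brownian Motion: Transitions at H = 1/4 and H = 1/8

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature methods rely on the factorial decay of signature moments. For a fractional Brownian motion (fBm) in dimension $d\ge2$ with Hurst parameter $H<1/2$, the signature depends on the choice of a rough path lift. Mohaddes, Iafrate and Lederer obtained factorially small bounds for the first $n=\lfloor 1/H\rfloor$ levels of the Nualart–Tindel lift. We show that, over an interval $[0,t]$, these levels have exactly the law of a Brownian signature, and that the decay does not persist. The $L^2$ norm of level $m$ is at most $C^m(m!)^{1/2-1/n}$, and the exponent is sharp. We then consider all stationary lifts whose $k$-th level is a polynomial of degree at most $k$ in the noise and has the natural size. None of them has factorial decay when $H\le1/4$, and one with exponentially bounded moments exists if and only if $H>1/8$. In this class, the expected signature can therefore have infinite radius of convergence on short intervals exactly when $H>1/4$, and positive radius exactly when $H>1/8$. We find the optimal factorial exponent for $1/10<H\le1/4$ and bound it from both sides for smaller $H$.

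## 1 Introduction

Regression on signatures replaces a functional of a path by a linear combination of iterated integrals. Truncation errors, signature kernels and moment methods are all controlled by the size of these integrals at high order. Rough fractional Brownian motion is a natural test case, because its iterated integrals must be constructed before they can be estimated. This paper asks how small their moments can be made.

**Fractional Brownian motion.** Let $B=(B^1,\dots,B^d)$ have independent centered Gaussian coordinates with $B_0=0$ and $\mathbb E(B^i_t-B^i_s)^2=|t-s|^{2H}$. Throughout,
$$d\ge2,\qquad 0<H<1/2,\qquad n=\lfloor1/H\rfloor .$$
On $[0,1]$ one can write $B_t=\int_0^tK(t,u)\,dW_u$, with $W$ a Brownian motion. The kernel is homogeneous of degree $H-1/2$, and for $0<u<t$ it satisfies [18, 19]
$$0<K(t,u)\le C\big((t-u)^{H-\frac12}+u^{H-\frac12}\big),\qquad 0<-\partial_tK(t,u)\le C(t-u)^{H-\frac32}.\tag{1}$$

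**Signature of a rough path.** A *lift* of $B$ is a continuous random family $\mathbf X_{s,t}=(1,\mathbf X^1_{s,t},\dots,\mathbf X^n_{s,t})$ with $\mathbf X^k_{s,t}\in(\mathbb R^d)^{\otimes k}$ and $\mathbf X^1_{s,t}=B_t-B_s$. It must satisfy the shuffle relations and Chen's identity $\mathbf X_{s,u}\mathbf X_{u,t}=\mathbf X_{s,t}$. If $|\mathbf X^k_{s,t}|\lesssim|t-s|^{k\alpha}$ with $(n+1)\alpha>1$, Lyons' theorem [16] extends $\mathbf X$ uniquely to all levels with the same properties. The extension $S=(S^m)_{m\ge0}$ is the *signature*. Tensors carry the Euclidean norm, and $\|\cdot\|_\nu$ is the norm of $L^\nu(\mathbb P)$.

**Earlier work.** For $H>1/4$, piecewise linear approximations converge to a canonical lift [9], whose signature is studied in [1, 5]. The integrability theorem of Cass, Litterer and Lyons [6] implies that its expected signature has infinite radius of convergence [8].

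For $H\le1/4$ these approximations diverge, but lifts still exist [17]. Unterberger [20] and Nualart and Tindel [19] built explicit ones by multilinear operations on the noise. See [21] for recent stationary constructions and [7, 13] for obstructions to local ones.

Motivated by the consistency theory of the signature Lasso [11], Mohaddes, Iafrate and Lederer [18, Proposition 3.3] bounded the second moment of level $k\le n$ of the Nualart–Tindel lift by a quantity carrying a factor $1/k!$. To our knowledge, the growth beyond level $n$ has not been determined for this lift. Nor was it known whether a lift of this kind can share the integrability of the canonical one when $H\le 1/4$. We answer the first question, and the second for stationary lifts.

The mechanism is the following. A polynomial lift also assigns iterated integrals to smooth paths, and these may differ from the classical ones by a drift along Lie brackets. Shifting the noise by a path of size $R$ costs a probability of order $e^{-cR^2}$, while a drift along brackets of order $q$ makes linear equations grow like $e^{cR^q}$. We prove that a stationary lift needs a drift of order greater than $q$ whenever $4qH\le1$. We also construct a lift for which order two suffices when $H>1/8$.

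## 2 Polynomial lifts and signature regression

Let $\mathcal P_k$ be the sum of the Wiener chaoses of order at most $k$.

**Definition 2.1 (Polynomial lift).** A lift is *polynomial* if, for $k\le n$, the coordinates of $\mathbf X^k_{s,t}$ lie in $\mathcal P_k$ and
$$\|\mathbf X^k_{s,t}\|_2\le C|t-s|^{kH},\qquad |t-s|\le1.\tag{2}$$
An extra factor $1+\log(1/|t-s|)$ is allowed when $kH=1$. The lift is *stationary* if it is a function of a two-sided fBm and $\mathbf X_{s+u,t+u}(B)=\mathbf X_{s,t}(\theta_uB)$ almost surely for each $s,t,u$, where $\theta_uB=B_{u+\cdot}-B_u$.

By hypercontractivity and Kolmogorov's criterion [10, Appendix A], a polynomial lift has a signature, and $\|S^m_{s,t}\|_2\le C_m|t-s|^{m\alpha}$ for every $\alpha<H$. Moreover $S^m_{s,t}\in\mathcal P_m$, since it is an almost sure limit of Riemann products in $\mathcal P_m$. For $H>1/4$ the canonical lift is stationary and polynomial.

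The lift used in [18] has a simple description. Let
$$M^t_u=\int_0^uK(t,v)\,dW_v=\mathbb E[B_t\mid W_v,\ v\le u],\qquad u\le t,$$
be the martingale of forecasts of $B_t$. Let $\Phi^t_{u,v}$ be its Stratonovich signature over $[u,v]$.

**Proposition 2.2 (The low levels are Brownian).** Up to level $n$, the Nualart–Tindel lift is
$$\mathbf X_{s,t}=(\Phi^s_{0,s})^{-1}\Phi^t_{0,t}.\tag{3}$$
For fixed $t$, $\mathbf X_{0,t}$ has the law of the Stratonovich signature of a $d$-dimensional Brownian motion over $[0,t^{2H}]$, truncated at level $n$.

*Proof.* The defining formula of [19] is an alternating sum in which every term but the first contains a factor $K(s,\cdot)$. This factor vanishes for $s=0$, leaving
$$\mathbf X^k_{0,t}=\int_{0<u_1<\dots<u_k<t}\prod_{j}K(t,u_j)\circ dW_{u_1}\otimes\cdots\otimes\circ\, dW_{u_k}.$$
Chen's identity, proved in [19], gives (3). Finally, $M^t$ is a deterministic time change of a Brownian motion with total variance $t^{2H}$ per coordinate, and signatures are invariant under time changes. ∎

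Consider regression on these features up to level $n$, without the time coordinate. The design then has exactly the law of the Brownian Stratonovich design of [11], so all its moments and Lasso selection probabilities are the Brownian ones. Formula (3) cannot be used above level $n$, where it is no longer the extension given by Lyons' theorem.

## 3 Growth of the signature moments

For an integer $q\ge2$, put
$$\varrho_q(s,t)=\limsup_{m\to\infty}\left(\frac{\|S^m_{s,t}\|_2}{(m!)^{1/2-1/q}}\right)^{1/m}.$$
Factorial decay implies $\varrho_2=0$, and exponential bounds mean $\varrho_2<\infty$. If $\varrho_q>0$ for some $q\ge3$, the moments grow factorially along a subsequence and $\varrho_2=\infty$. The three theorems of this section are proved in the Appendix.

### 3.1 The Nualart–Tindel lift when $H<1/2$

**Theorem 3.1 (Sharp growth exponent).** The Nualart–Tindel lift is polynomial, and
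$$\|S^m_{s,t}\|_2\le C^m(m!)^{1/2-1/n}\qquad(m\ge1,\ 0\le s<t\le1),$$
with $C$ depending only on $d$ and $H$. Moreover $\varrho_n(0,1)>0$.

This is compatible with [18], whose bounds are stated only up to level $n$. It shows that they cannot be extended to all levels, for any $H<1/2$.

### 3.2 Stationary lifts when $H\le1/4$

Set
$$q_-=\Big\lfloor\frac1{4H}\Big\rfloor+1,\qquad q_+=\max\Big(2,\Big\lfloor\frac1{2H}\Big\rfloor-1\Big).$$

**Theorem 3.2 (Lower bound for every stationary polynomial lift).** Let $H\le1/4$. For every stationary polynomial lift there is $t_0>0$ such that $\varrho_{q_-}(s,t)>0$ whenever $0<t-s\le t_0$.

**Theorem 3.3 (A lift with small moments).** Let $H\le1/4$. There is a stationary polynomial lift such that
$$\|S^m_{s,t}\|_2\le C^m(m!)^{1/2-1/q_+}\qquad(m\ge1,\ 0<t-s\le1).$$

We have $q_-=q_+=2$ for $1/8<H\le1/4$, and $q_-=q_+=3$ for $1/10<H\le1/8$. The optimal exponent of $m!$ is therefore $0$ in the first range and $1/6$ in the second. It tends to $1/2$ as $H\to0$.

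## 4 Consequences

**Expected signatures and kernels.** Consider the two series
$$\sum_m\lambda^m|\mathbb ES^m_{s,t}|\qquad\text{and}\qquad\sum_m\lambda^{2m}\,\mathbb E|S^m_{s,t}|^2 .\tag{4}$$
The second is the mean diagonal value of the signature kernel of the path scaled by $\lambda$. Its finiteness is a standing assumption in the analysis of signature kernel ridge regression [2, Assumption 8].

**Corollary 4.1 (Three regimes).** For stationary polynomial lifts and all sufficiently short intervals, the radius of convergence of each series in (4) behaves as follows.

| Hurst parameter | Radius of convergence |
|---|---|
| $1/4<H<1/2$ | infinite for the canonical lift [6, 8] |
| $1/8<H\le1/4$ | finite for every lift, positive for the lift of Theorem 3.3 |
| $H\le1/8$ | zero for every lift |

For the Nualart–Tindel lift on $[0,1]$, the radius is positive and finite if $1/3<H<1/2$, and zero if $H\le1/3$.

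*Proof.* We have $|\mathbb ES^m|\le\|S^m\|_2$, and the shuffle relations give $\|S^m\|_2^2\le(4d)^m|\mathbb ES^{2m}|$. So each radius is infinite exactly when $\varrho_2=0$, and zero exactly when $\varrho_2=\infty$. Apply Theorems 3.1–3.3. ∎

**Linear equations.** Square matrices $A_1,\dots,A_d$ define an algebra homomorphism $A$ on tensors through $A(e_i)=A_i$. For $\lambda\in\mathbb C$, the fundamental solution of $dU=\lambda\sum_iUA_i\,d\mathbf X^{i}$ over $[s,t]$ is $U(\lambda)=\sum_m\lambda^mA(S^m_{s,t})$.

**Corollary 4.2 (Loss of integrability).** Take the Nualart–Tindel lift with $H\le1/3$, or any stationary polynomial lift with $H\le1/8$. There are matrices $A_i$ and an interval $[s,t]$ such that
$$\sup_{|\lambda|\le\lambda_0}\mathbb E|U(\lambda)|^\nu=\infty\qquad\text{for all }\nu>0\text{ and }\lambda_0>0.$$

The proof is given at the end of the Appendix.

## 5 Conclusion

Within the class of stationary polynomial lifts, factorial decay of signature moments ends at $H=1/4$, and exponential bounds end at $H=1/8$. The Nualart–Tindel lift loses these properties earlier, although its first $\lfloor1/H\rfloor$ levels are Brownian in law. We have not determined the optimal exponent for $H\le1/10$. The lower bound does not cover non-polynomial lifts or general non-stationary ones. All results concern continuous-time lifts, and not the signature of a path sampled on a fixed grid.

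## Appendix: Proofs

### A.1 Notations

The *noise* is $W$ for the Nualart–Tindel lift and the two-sided $B$ otherwise. Its first chaos $\mathcal H$ is identified with the Cameron–Martin space. We write $D$ for the Malliavin derivative and $D^i_hF=\langle D^iF,h^{\otimes i}\rangle$. For $F\in\mathcal P_k$ and $\nu\ge2$, hypercontractivity gives
$$\|F\|_\nu\le(\nu-1)^{k/2}\|F\|_2,\qquad\|D^iF\|_\nu\le C_{k,\nu}\|F\|_2 .$$
In particular $\|FG\|_2\lesssim\|F\|_2\|G\|_2$ for polynomials of bounded degree. We put $L=\log\mathbf X$. The set of dyadic subintervals of $[0,1]$ of length $\delta$ is $\mathcal D_\delta$.

**Locality.** Let $\Pi_I$ be the projection of $\mathcal H$ onto the closed span of the noise increments in the interval $I$. A variable *lives on* $I$ if it is measurable with respect to these increments. For non-overlapping intervals and centered variables $F_I$ living on $I$,
$$\sum_I\|\Pi_Ih\|^2\le2\|h\|^2,\qquad\Big\|\sum_IF_I\Big\|_2^2\le2\sum_I\|F_I\|_2^2.\tag{5}$$
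For $W$ this is clear. For $B$, Plancherel's theorem gives
$$\mathbb E\Big|\int\varphi\cdot dB\Big|^2=c\iint|\varphi(u)-\varphi(v)|^2|u-v|^{2H-2}\,du\,dv .$$
Each pair $(u,v)$ meets at most two of the intervals, so the second inequality holds in the first chaos. Its dual is the first inequality. The second then follows in every chaos, because $\sum_I\Pi_I^{\otimes j}\le\sum_I\Pi_I\otimes\mathrm{Id}\le2$. Both inequalities extend, with larger constants, to families with bounded overlap.

Let $(F_I)$ be indexed by intervals of length at most $1$. We write $F\in\mathcal Q_k^\gamma$ if $F_I=\sum_rF_{I,r}$, where the *range* $r$ runs over the powers of $2$ in $[|I|,1]$, the piece $F_{I,r}\in\mathcal P_k$ lives within distance $Cr$ of $I$, and
$$\|F_{I,r}\|_2\le C|I|^{kH}(|I|/r)^\gamma .$$
For $\gamma=1-kH$ the right side is $C|I|r^{kH-1}$, and summing over $r$ gives (2).

For $\gamma,\gamma'>0$, grouping terms by the larger range gives $\mathcal Q_k^\gamma\cdot\mathcal Q_l^{\gamma'}\subset\mathcal Q_{k+l}^{\gamma\wedge\gamma'}$. This remains true if the factors are evaluated on subintervals of $I$. For $\gamma>0$ the pieces may be chosen as differences of conditional expectations, so they can be integrated over parameters.

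**Symbols.** For a polynomial lift and $h\in\mathcal H$, define the deterministic tensors
$$\mathbf s^m_{s,t}(h)=\frac1{m!}D^m_hS^m_{s,t}.$$
This *symbol* is the homogeneous part familiar from large deviations in Wiener chaos, see for example [12]. By the Leibniz rule it satisfies Chen's identity and the shuffle relations. Projection onto the top chaos gives
$$\frac{|D_h^mF|}{m!}\le\frac{\|h\|^m\|F\|_2}{\sqrt{m!}},\qquad F\in\mathcal P_m.\tag{6}$$

Suppose that the first $n$ levels of $\mathbf s(h)$ are $C^1$ in time on some interval. Their *velocity* is $y_t=\sum_{k=1}^ny^k_t$, where $y_t^k=\partial_u\mathbf s^k_{t,u}|_{u=t}$. On that interval,
$$\partial_t\mathbf s_{s,t}=\mathbf s_{s,t}\,y_t\quad\text{at all levels.}\tag{7}$$
Indeed, the solution of (7) agrees with $\mathbf s$ up to level $n$, and the higher levels of both are $o(|t-s|)$ uniformly. At the first level where they differ, the difference would be additive and $o(|t-s|)$, hence zero.

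### A.2 Two general bounds

The first lemma uses matrix developments, as in [3]. Cyclic developments also appear in [15].

**Lemma A.1 (A drift forces growth).** Suppose that, for some $h$, the first $n$ levels of the symbol are $C^1$ on an open interval, and that $y^k\not\equiv0$ there for some $k\ge q\ge2$. Then there are real matrices $A_i$, a time $s$ and $c,t_0>0$ such that, for $0<t-s\le t_0$ and all large $\lambda>0$,
$$\Big|\sum_m\lambda^mA(\mathbf s^m_{s,t})\Big|\ge e^{c(t-s)\lambda^q}.\tag{8}$$
In particular $\varrho_q(s,t)>0$.

*Proof.* We may increase $q$ to the highest level at which $y$ does not vanish identically. Choose $s$ and a word $i_1\dots i_q$ with nonzero coefficient in $y^q_s$. With matrix units indexed modulo $q$, put $A_i=\sum_{j:\,i_j=i}E_{j,j+1}$. Then $A(y^q_t)$ is diagonal, and its $(1,1)$ entry is the coefficient of that word. After changing the sign of $E_{1,2}$ if necessary, this entry is positive at time $s$.

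Split the indices according to whether the diagonal entry at time $s$ is positive. For suitable $c,t_0$, the entries on $[s,s+t_0]$ are at least $3c$ in the first group and at most $c$ in the second. By (7), the first row $u=(u_+,u_-)$ of the matrix in (8) solves $u'=u(\lambda^qA(y^q)+O(\lambda^{q-1}))$. For large $\lambda$,
$$(|u_+|^2-|u_-|^2)'\ge4c\lambda^q(|u_+|^2-|u_-|^2).$$
The initial value of $|u_+|^2-|u_-|^2$ is $1$, so (8) follows.

If $\varrho_q(s,t)=0$, then for every $\varepsilon>0$, (6) bounds the left side of (8) by
$$C_\varepsilon\sum_m(\varepsilon\lambda)^m(m!)^{-1/q}\le C_\varepsilon'e^{C(\varepsilon\lambda)^q}.$$
This contradicts (8). ∎

The second lemma follows the strategy of [6], which combines Gaussian isoperimetry with a count of oscillations. That paper controls translations by Young integration, which is unavailable for $H\le1/4$. We use locality instead.

**Lemma A.2 (Locality bounds growth).** Let $\mathbf X$ be a polynomial lift and $2\le q\le n$. Assume:

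(a) $\mathbf X^k\in\mathcal Q_k^{1-kH}$ for all $k\le n$, or equivalently the same for $L^k$.

(b) For $q<i\le k\le n$, every dyadic interval $I$ and all $h$ in a dense subset of $\mathcal H$,
$$\sum_{J\in\mathcal D_\delta,\,J\subset I}D^i_hL^k_J\to0\quad\text{in probability as }\delta\to0.$$

Then $\|S^m_{s,t}\|_2\le C^m(m!)^{1/2-1/q}$ for all $m\ge1$ and $0\le s<t\le1$.

*Proof.* Fix $\alpha<H$ and $p$ with $1/\alpha<p<n+1$. Choose $a>1$ so that $a\le1+1/q$, $a-1<H/2$, and no number $ip/k$ with $i\le k\le n$ lies in $(q,aq)$. For $i\ge1$ put $b_i=aq/i$ and
$$\Xi_{i,\delta}(F)=\delta^{1-a}\sup_{\|h\|\le1}\sum_{I\in\mathcal D_\delta}|D^i_hF_I|^{b_i}.$$

*Step 1. Every moment of $\Xi_{i,\delta}(L^k)$ is bounded uniformly in $\delta$.*

First let $i\le q$ and $b=b_i\ge1$. For a given range $r$, group the intervals by their ancestor $Q\in\mathcal D_r$. Let $Q^*$ be the $Cr$-neighborhood of $Q$. For $I\subset Q$,
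$$|D^i_hL^k_{I,r}|\le|D^iL^k_{I,r}|\,\|\Pi_{Q^*}h\|^i.$$
Since $ib\ge2$, (5) gives, for $\|h\|\le1$,
$$\Big(\sum_I|D^i_hL^k_{I,r}|^b\Big)^{1/b}\lesssim\max_Q\Big(\sum_{I\subset Q}|D^iL^k_{I,r}|^b\Big)^{1/b}.$$
For large $\nu$, the $L^\nu$ norm of the right side is at most a constant times
$$r^{-1/\nu}(r/\delta)^{1/b}\,\delta r^{kH-1}\le(\delta/r)^{(a-1)/b}\,r^{H-1/\nu},$$
because $a/b=i/q\le1$. The sum over $r$ is $O(\delta^{(a-1)/b})$, as required.

For $i>q$ we use induction on $k$. Let $J',J''$ be the halves of $J$. By Chen's identity, $\Gamma_J=L^k_J-L^k_{J'}-L^k_{J''}$ is a sum of products of lower levels of $L_{J'}$ and $L_{J''}$. Apply the Leibniz rule and Hölder's inequality, noting that $1/b_{i+j}=1/b_i+1/b_j$. Undifferentiated factors are bounded by their supremum over $J$, which has all moments. This proves the claim for $\Gamma$.

By (b), $D^i_hL^k_I$ is the limit in probability of $\sum_{J\subset I,\,|J|>\delta'}D^i_h\Gamma_J$ as $\delta'\to0$. Since $b_i\le1$, the power $b_i$ is subadditive. Using a countable dense set of $h$, we get
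$$\Xi_{i,\delta}(L^k)\le\sum_{\delta'\le\delta}(\delta'/\delta)^{a-1}\,\Xi_{i,\delta'}(\Gamma).$$
This completes the induction.

*Step 2. Isoperimetry.*

Fix $m$. By (2), Step 1 and Markov's inequality, there is an event $\Omega_m$ of probability at least $1/2$ on which, with $C$ independent of $m$,
$$|D^iL^k_J|\le C|J|^{k\alpha}\quad(i\ge0,\ J\text{ dyadic}),\qquad\Xi_{i,\delta}(L^k)\le C(m\delta)^{-(a-1)/2}\quad(i\ge1,\ \delta\le2/m).\tag{9}$$

Realize the noise as a standard Gaussian sequence. Define each $L^k_J$ as the limit of its conditional expectations given finitely many coordinates. These polynomials and their derivatives converge almost surely. After removing a null set from $\Omega_m$, we thus have
$$L^k_J(\omega_0+h)=\sum_{i\le k}\frac{D^i_hL^k_J(\omega_0)}{i!}\qquad\text{for all }\omega_0\in\Omega_m,\ h\in\mathcal H.$$
By Borell's inequality [4], the $\mathcal H$-distance from $\omega$ to $\Omega_m$ exceeds $u$ with probability at most $e^{-u^2/2}$. Let $R$ be one plus this distance, and write $\omega=\omega_0+h$ with $\omega_0\in\Omega_m$ and $\|h\|\le R$. Put
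$$\tau=1+Rm^{-1/q}.$$

*Step 3. Counting oscillations.*

Suppose that $\mathbf X(\omega)$ has homogeneous $p$-variation at least $\tau$ on each of $N$ non-overlapping subintervals of $[0,1]$. We claim that $N\lesssim m$. We may assume $N\ge m$.

Every interval is, up to endpoints, a union of dyadic intervals with at most two of each length. Minkowski's inequality therefore bounds the $p$-variation on $I$ by a constant times
$$\sum_{k=1}^n\sum_{i=0}^k\ \sum_\delta\Big(\sum_{J\in\mathcal D_\delta,\,J\subset I}|D^i_hL^k_J(\omega_0)|^{p/k}\Big)^{1/p}.$$
At least half of the $N$ intervals have length at most $2/N$. On at least $cN$ of those, one and the same pair $(k,i)$ contributes at least $c\tau$.

If $ip/k\le q$, take the $\ell^p$ norm over these intervals and use the first bound in (9). This gives $\tau N^{1/p}\lesssim R^{i/k}\sum_\delta\delta^{\alpha-1/p}$. Hence $N\lesssim(R/\tau)^{ip/k}\le m$.

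Otherwise $e=kb_i$ lies in $[aq,p]$. Take the $\ell^e$ norm and use the second bound in (9):
$$\tau N^{1/e}\lesssim\sum_{\delta\le2/N}\big((\delta/m)^{(a-1)/2}R^{aq}\big)^{1/e}.$$
Since $R^{aq}\tau^{-e}\le m^a$, we get $N\lesssim(Nm)^{-(a-1)/2}m^a$. Again $N\lesssim m$.

Consequently, every $[s,t]\subset[0,1]$ splits into $O(m)$ intervals of $p$-variation at most $\tau$. On each of them, Lyons' estimate $|S^j|\le(C\tau)^j/(j/p)!$ [16] gives $\sum_j\tau^{-j}|S^j|\le C$. By Chen's identity, $|S^m_{s,t}|\le(C\tau)^m$. Finally, $\|\tau\|_{2m}\lesssim m^{1/2-1/q}$. ∎

### A.3 Proof of Theorem 3.1

**Upper bound.** Let $\delta=t-s$. For a range $r\ge\delta$, put $u=(s-r)_+$, $u'=(s-2r)_+$ and
$$P_r=(\Phi^s_{u,s})^{-1}\Phi^t_{u,t}.$$
This lives on $[u,t]$, and $P_1=\mathbf X_{s,t}$ by (3). Furthermore,
$$P_{2r}-P_r=(\Phi^s_{u',s})^{-1}\big(\Phi^t_{u',u}-\Phi^s_{u',u}\big)\Phi^t_{u,t}.$$

Conversion to Itô integrals shows that an iterated Stratonovich integral with deterministic integrands $\psi_1,\dots,\psi_k$ has $L^2$ norm at most $C_k\prod_j\|\psi_j\|_{L^2}$. Inverting a signature only reverses words and changes signs. By (1), the kernels $K(s,\cdot)$ and $K(t,\cdot)$ have norm $O(r^H)$ in $L^2[u',t]$, and their difference has norm $O(\delta r^{H-1})$ in $L^2[u',u]$.

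Thus level $k$ of $P_{2r}-P_r$ has norm $O(\delta r^{kH-1})$. For the smallest range, level $k$ of $P_r$ has norm $O(\delta^{kH})$. So $\mathbf X^k\in\mathcal Q_k^{1-kH}$, and the lift is polynomial. Lemma A.2 applies with $q=n$, for which (b) is empty.

**Lower bound.** Shift $W$ by the path with derivative $e_2$ on $[0,1/4]$, $e_1$ on $(1/4,1/2]$, and $0$ afterwards. For $1/2<t<1$, the first $n$ levels of the symbol over $[0,t]$ are those of $\exp(b_te_2)\exp(a_te_1)$, where
$$b_t=\int_0^{1/4}K(t,u)\,du,\qquad a_t=\int_{1/4}^{1/2}K(t,u)\,du .$$
These functions are $C^1$, and $a_t>0>b_t'$ by (1). Hence
$$y^n_t=b'_t\,\frac{(-a_t)^{n-1}}{(n-1)!}\,\mathrm{ad}_{e_1}^{\,n-1}e_2\ne0 .$$
Lemma A.1 gives $\varrho_n(s,t)>0$ for some $s<t\le1$.

By homogeneity of $K$, we have $\|S^m_{0,t}\|_2=t^{mH}\|S^m_{0,1}\|_2$. From $S_{s,t}=S_{0,s}^{-1}S_{0,t}$ and hypercontractivity,
$$\|S^m_{s,t}\|_2\le3^{m/2}\sum_{j=0}^m\|S^j_{0,1}\|_2\|S^{m-j}_{0,1}\|_2 .$$
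Since $j!(m-j)!\le m!$ and $n\ge2$, the equality $\varrho_n(0,1)=0$ would force $\varrho_n(s,t)=0$. ∎

### A.4 Proof of Theorem 3.2

Put $q=\lfloor1/(4H)\rfloor\ge1$. Cameron–Martin paths are taken modulo constants, and their squared norm is a multiple of $\int|\hat h(\xi)|^2|\xi|^{1+2H}d\xi$. Call $h_t=\int e^{\mathrm i\xi t}\hat h(\xi)\,d\xi$ *smooth* if $\hat h\in C_c^\infty(\mathbb R\setminus\{0\})$.

*Step 1. Smooth paths have smooth symbols.*

By stationarity, $\mathbf s_{t,t+u}(h)=\mathbf s_{0,u}(\theta_th)$. For smooth $h$ this is smooth in $t$, with derivatives bounded uniformly in $u\in[0,1]$. Let $\phi\in C_c^\infty(0,1)$ have integral one. Then
$$\int\phi(u)\,\mathbf s_{0,t+u}\,du=\mathbf s_{0,t}\int\phi(u)\,\mathbf s_{t,t+u}\,du .$$
Both integrals are smooth in $t$. The second has scalar part $1$ and is therefore invertible. So $\mathbf s_{0,t}$ is smooth.

By Lemma A.1 and stationarity, it suffices to find a smooth $h$ with $y^k\not\equiv0$ for some $k>q$. Suppose instead that $y^k\equiv0$ for all $k>q$ and all smooth $h$.

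*Step 2. Fourier multipliers.*

Take $h=(x,z,0,\dots,0)$. Consider the coordinate of $\mathbf s_{s,t}(h)$ indexed by $j$ ones followed by a two. Let $J^j_{s,t}$ be its part of degree $j$ in $x$ and degree one in $z$.

In any number of variables, let $\mu$ be the measure whose density is the product of the factors $|\cdot|^{-1-2H}$. Chaos kernels are square integrable, so (2) gives, for $j\le2q-1$ and $T\le1$,
$$J^j_{0,T}=\frac1{j!}\int k^j_T(\xi_1,\dots,\xi_j,\eta)\prod_l\hat x(\xi_l)\,\hat z(\eta)\,d\xi\,d\eta,\qquad\int|k^j_T|^2d\mu\lesssim T^{2(j+1)H},$$
with $k^j_T$ symmetric in $\xi$.

By the shuffle relations, the coordinate indexed by $j$ ones equals $(x_t-x_s)^j/j!$. Chen's identity then shows that
$$\sum_{j=0}^N\frac{x_s^{N-j}}{(N-j)!}\,J^j_{s,t}$$
is additive in $[s,t]$. For $N\le2q-1$ its kernel on $[0,T]$ is $a_T=\sum_{E\subset\{1,\dots,N\}}k^{|E|}_T(\xi_E,\eta)$.

Write $\sigma=\eta+\sum_l\xi_l$. Additivity and stationarity give $a_{T+T'}=a_T+e^{\mathrm i\sigma T}a_{T'}$. Exchanging $T$ and $T'$, we find a function $F_N$, independent of $T$, such that
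$$a_T=F_N(\xi,\eta)\,\frac{e^{\mathrm i\sigma T}-1}{\sigma}\quad\text{almost everywhere.}$$
Since $\mu(|\xi|\ge c/T)\le C_cT^{2H}$, for every $c>0$ we have
$$\int_{\min|\xi_l|\ge c/T,\ |\sigma|\le1/T}|F_N|^2\,d\mu\le C_c\,T^{2(N+1)H-2}.\tag{10}$$

In particular, $F_N$ is locally square integrable away from the coordinate hyperplanes, and we may differentiate the additive functional at $T=0$. The derivative of $J^j_{0,T}$ is a part of $y_0^{j+1}$, which vanishes for $j\ge q$. Therefore
$$F_N(\xi,\eta)=\sum_{E\subset\{1,\dots,N\},\ |E|\le q-1}m_{|E|}(\xi_E,\eta),\qquad m_0=\eta.\tag{11}$$
Here $\mathrm im_j$ is the kernel of that derivative. Each $m_j$ is an alternating sum of $F_0,\dots,F_j$.

*Step 3. Passing to high frequencies.*

Put $F^\Lambda_N=\Lambda^{-1}F_N(\Lambda\,\cdot)$, and define $m_j^\Lambda$ likewise. By (10) and scaling, for $0<c<1$,
$$\sup_{\Lambda\ge1}\int_{\min|\xi_l|\ge c,\ |\sigma|\le1/c}|F^\Lambda_N|^2\,d\mu<\infty.\tag{12}$$
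Along a sequence $\Lambda\to\infty$, the $m^\Lambda_j$ therefore converge weakly in $L^2_{\rm loc}((\mathbb R\setminus\{0\})^{j+1})$. Define $F^\infty_N$ from the limits by (11). Then $F_0^\infty=\eta$, and the integrals in (12) remain finite for $F^\infty_N$.

We claim that
$$F^\infty_N=0\quad\text{almost everywhere on the hyperplane }\{\sigma=0\},\qquad q\le N\le2q-1.\tag{13}$$
Let $\mathcal K\subset(\mathbb R\setminus\{0\})^{N+1}$ be compact. The integral (10) with $T=1$ is finite, so its part over $\Lambda\mathcal K$ tends to zero. That is,
$$\Lambda^{2-2(N+1)H}\int_{\mathcal K\cap\{|\sigma|\le1/\Lambda\}}|F^\Lambda_N|^2\,d\mu\to0 .$$
The exponent of $\Lambda$ is at least $2-4qH\ge1$. By Cauchy–Schwarz, for continuous $\varphi$ supported in $\mathcal K$,
$$\frac\Lambda2\int_{|\sigma|\le1/\Lambda}F^\Lambda_N\,\varphi\;d\xi\,d\eta\to0 .$$
As $N\ge q$, each term of (11) omits some variable $\xi_l$. Integrate over that variable first. The resulting average of $\varphi$ converges uniformly to the restriction of $\varphi$ to the hyperplane. Weak convergence of the $m_j^\Lambda$ then identifies the limit as $\int_{\sigma=0}F^\infty_N\varphi$. This proves (13).

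For $q=1$, (13) says $\eta=0$ almost everywhere, which is absurd. This case is the familiar divergence of the Lévy area. Assume from now on that $q\ge2$.

*Step 4. A divisibility property.*

Fix $\eta\neq0$ outside a null set, so that (13) holds almost everywhere in $\xi$. Say that a function of finite lists $\xi$ has *order at most $j$* if it has the form $\sum_{|E|\le j}v_{|E|}(\xi_E)$, with $v_l$ symmetric and locally integrable on $(\mathbb R\setminus\{0\})^l$.

We show by induction on $j\le q-1$ that a function $F$ of order at most $j$ satisfying (13) equals $\sigma G$, where $G$ has order at most $j-1$. For $j=0$, $F$ is constant and hence zero.

Let $j\ge1$. Take a list of $q$ numbers with sum $-\eta$, whose first $j$ entries are $a_1+b_1,\dots,a_j+b_j$. Splitting any of these entries into the two entries $a_l,b_l$ preserves the sum and produces at most $2q-1$ entries. So $F$ vanishes at all $2^j$ resulting lists, for almost every choice of the parameters.

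In the alternating sum of these $2^j$ values, only the terms that contain an entry from each of the $j$ groups survive. Thus
$$\Delta^{\otimes j}v_j=0,\qquad\text{where }\Delta v(a,b)=v(a)+v(b)-v(a+b).$$
A locally integrable solution of $\Delta v=0$ on $\mathbb R\setminus\{0\}$ is linear. Indeed, its distributional derivative is constant, and substitution removes the additive constant on each half-line.

Put $Pv(\xi)=v(\xi)-\frac23\xi\int_1^2v$. Then $\Delta v=0$ implies $Pv=0$. Applying this in one variable at a time gives $P^{\otimes j}v_j=0$. Expanding and symmetrizing,
$$v_j(\xi_1,\dots,\xi_j)=\sum_{l=1}^j\xi_l\,g\big((\xi_i)_{i\ne l}\big)$$
for a symmetric, locally integrable $g$. Hence $F-\sigma\sum_{|E|=j-1}g(\xi_E)$ has order at most $j-1$, and it still satisfies (13). This completes the induction.

*Step 5. The contradiction.*

We have $F^\infty=\sigma G$, with $G$ of order at most $q-2$ and $G(\emptyset)=1$. The bound on the order implies
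$$\sum_{E\subset\{1,\dots,q-1\}}(-1)^{|E|}G(\xi_E)=0 .$$
On $[1,2]^{q-1}\times(0,1)$, every nonempty sublist has $\sigma\ge1$. So, almost everywhere on this set,
$$1\le\sum_{E\ne\emptyset}|F^\infty_{|E|}(\xi_E,\eta)| .$$
By (12), the right side is square integrable there with respect to $\mu$. But the set has infinite $\mu$-measure, since $\int_0^1\eta^{-1-2H}d\eta=\infty$. ∎

### A.5 Proof of Theorem 3.3

Let $\kappa=\lfloor1/(2H)\rfloor\ge2$. We build a lift that satisfies the assumptions of Lemma A.2 with $q=q_+$. Step 1 is a version of (3) in which mollification replaces conditioning, in the spirit of [19, 20]. Step 2 removes the drift of order $\kappa$, and is what moves the threshold from $1/6$ to $1/8$. Step 3 is a stochastic sewing argument, compare [14].

In Steps 1 and 2, tensors are truncated at level $\kappa$. Throughout, $\delta=t-s\le1$.

*Step 1. A lift up to level $\kappa$.*

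Let $\phi$ be smooth, supported in $[-1,1]$, with integral one. Put $\psi(u)=-u\phi(u)$ and $\phi_\varepsilon=\varepsilon^{-1}\phi(\cdot/\varepsilon)$, and define $\psi_\varepsilon$ likewise. For a locally Hölder path $x$, let
$$x^{[\varepsilon]}=\phi_\varepsilon*x,\qquad w_\varepsilon=\partial_\varepsilon x^{[\varepsilon]}=\psi_\varepsilon*dx .$$
For $x=B$, both $w_\varepsilon$ and $\partial_tx^{[\varepsilon]}$ have $L^2$ norm $O(\varepsilon^{H-1})$. Each further time derivative costs a factor $\varepsilon^{-1}$.

Let $V_t(\varepsilon,\varepsilon')$ be the signature of the curve $e\mapsto x^{[e]}_t$, run from $\varepsilon$ down to $\varepsilon'$. This curve has finite length even for $\varepsilon'=0$. Put
$$P_r=V_s(r,0)^{-1}\,\mathrm{Sig}(x^{[r]})_{s,t}\,V_t(r,0),\qquad\mathbf Y_{s,t}=P_1 .$$
Then $\mathbf Y$ is stationary, has first level $x_t-x_s$, and satisfies Chen's identity and the shuffle relations. Moreover,
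$$P_{2r}-P_r=V_s(r,0)^{-1}\Big(V_s(2r,r)^{-1}\mathrm{Sig}(x^{[2r]})_{s,t}V_t(2r,r)-\mathrm{Sig}(x^{[r]})_{s,t}\Big)V_t(r,0).$$
The middle factor vanishes at $t=s$. For $x=B$ and $\delta\le r$, level $j$ of its $t$-derivative has norm $O(r^{jH-1})$. Level $j$ of the outer factors, and of $P_r$, has norm $O(r^{jH})$. Hence $\mathbf Y^k\in\mathcal Q_k^{1-kH}$ for $k\le\kappa$.

Let $y_\varepsilon$ be the velocity of $t\mapsto\mathrm{Sig}(x^{[1]})_{0,t}V_t(1,\varepsilon)$. From $\partial_\varepsilon V=Vw_\varepsilon$ we get $\partial_\varepsilon y_\varepsilon=\partial_tw_\varepsilon+[y_\varepsilon,w_\varepsilon]$. Thus
$$y^1_\varepsilon=\partial_tx^{[\varepsilon]},\qquad y^k_\varepsilon=\int_\varepsilon^1[w_e,y^{k-1}_e]\,de\quad(k\ge2).\tag{14}$$
For smooth $x$, the velocity of $\mathbf Y$ is given by (14) with $\varepsilon=0$.

For dyadic $r\le1$, put $y^1_{\varepsilon,r}=y^1_\varepsilon\mathbf 1_{r/2<\varepsilon\le r}$ and define $y^k_{\varepsilon,r}$ by the same recursion. This piece vanishes for $\varepsilon>r$ and lives within distance $r$ of $t$. For $x=B$, induction on $k$ gives
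$$\|y^k_{\varepsilon,r}\|_2\lesssim r^{kH-1},\qquad\|\partial_ty^k_{\varepsilon,r}\|_2\lesssim\varepsilon^{-1}(\varepsilon/r)^Hr^{kH-1}.\tag{15}$$

*Step 2. Removing the top drift.*

If $\kappa=2$, put $\mathbf Z=\mathbf Y$. If $\kappa\ge3$, define
$$f_{\varepsilon,r}(t)=-\int\psi_\varepsilon(u-t)\,y^{\kappa-1}_{\varepsilon,r}(u)\,du,$$
$$g_{\varepsilon,r}(t)=\iint(\mathbf 1_{v<t}-\mathbf 1_{u<t})\,\psi_\varepsilon(u-v)\,[dx_v,y^{\kappa-1}_{\varepsilon,r}(u)]\,du .$$
Integrals against $dx$ are defined by integration by parts. Directly from the definitions,
$$g_{\varepsilon,r}(t)-g_{\varepsilon,r}(s)=-\int_s^t[dx_v,f_{\varepsilon,r}(v)]-\int_s^t[w_\varepsilon,y^{\kappa-1}_{\varepsilon,r}](u)\,du .\tag{16}$$
Put $\pi_r=r^{(\kappa-1)H-1}$. For $x=B$, (15) gives
$$\|f_{\varepsilon,r}\|_2\lesssim\pi_r,\qquad\|\partial_tf_{\varepsilon,r}\|_2\lesssim\varepsilon^{-1}(\varepsilon/r)^H\pi_r,\qquad\|g_{\varepsilon,r}\|_2\lesssim\varepsilon^H\pi_r.\tag{17}$$
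Both $f_{\varepsilon,r}(t)$ and $g_{\varepsilon,r}(t)$ live within distance $2r$ of $t$.

Let $f=\sum_r\int_0^rf_{\varepsilon,r}\,d\varepsilon$ and $g=\sum_r\int_0^rg_{\varepsilon,r}\,d\varepsilon$. These are stationary processes with values in the Lie polynomials of degrees $\kappa-1$ and $\kappa$. Set
$$\mathbf Z_{s,t}=e^{-f_s-g_s}\,\mathbf Y_{s,t}\,e^{f_t+g_t}.$$
Chen's identity and the shuffle relations are preserved. Write $x_{s,t}=x_t-x_s$, and similarly for $f$ and $g$. Since $2(\kappa-1)>\kappa$, only two levels change:
$$\mathbf Z^{\kappa-1}_{s,t}=\mathbf Y^{\kappa-1}_{s,t}+f_{s,t},\qquad\mathbf Z^\kappa_{s,t}=\mathbf Y^\kappa_{s,t}+x_{s,t}\otimes f_{s,t}+\big(g_{s,t}+[x_{s,t},f_s]\big).$$

By (17), a range $r\ge\delta$ contributes $O(\delta\pi_r)$ to $f_{s,t}$. The ranges $r<\delta$ contribute $O(\delta^{(\kappa-1)H})$ in total.

The $(\varepsilon,r)$ part of $g_{s,t}+[x_{s,t},f_s]$ has norm $O(\delta^H\pi_r)$ for $\varepsilon\le\delta$, by (17). For $\varepsilon>\delta$, (16) bounds it by a constant times $(\delta^{1+H}\varepsilon^{-1}+\delta\varepsilon^{H-1})\pi_r\le2\delta\varepsilon^{H-1}\pi_r$. So a range $r\ge\delta$ contributes $O(\delta r^{\kappa H-1})$, and the ranges $r<\delta$ contribute $O(\delta^{\kappa H})$ in total. Hence
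$$\mathbf Z^k\in\mathcal Q_k^{1-kH}\subset\mathcal Q_k^{1/2},\qquad k\le\kappa .$$

The same estimates hold pathwise, with a Hölder exponent $\alpha<H$ in place of $H$. Thus $\mathbf Z^k_{s,t}$ is a continuous homogeneous polynomial of degree $k$ in the path, and its symbol at $h$ is its value at $x=h$. For smooth $x$, level $\kappa$ of the velocity of $\mathbf Z$ is
$$\int_0^1[w_\varepsilon,y^{\kappa-1}_\varepsilon]\,d\varepsilon+[\dot x,f]+\dot g,$$
which is zero by (16). Therefore $D_h^\kappa(\log\mathbf Z_J)^\kappa=O(|J|^2)$ for smooth $h$. This verifies assumption (b) of Lemma A.2 at level $\kappa=q_++1$.

*Step 3. The levels $\kappa<k\le n$.*

Here $kH>1/2$. Starting from $\log\mathbf Z$, suppose that $L^{<k}=L^1+\dots+L^{k-1}$ has been constructed, is stationary, and satisfies $L^j\in\mathcal Q_j^{1/2}$. Let $\Gamma_{s,u,t}$ be level $k$ of $\log(\exp L^{<k}_{s,u}\exp L^{<k}_{u,t})$. We need a Lie polynomial $L^k$ with
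$$L^k_{s,t}=L^k_{s,u}+L^k_{u,t}+\Gamma_{s,u,t}.\tag{18}$$
By the product rule for the classes $\mathcal Q$, if $t-s\le\varepsilon$ then $\Gamma_{s,u,t}$ splits into pieces of ranges $r\ge\varepsilon$ and norms $O(\varepsilon^{kH+1/2}r^{-1/2})$.

For dyadic $\varepsilon\le1$, partition $[s,t]$ by the grid $a+\varepsilon\mathbb Z$. Take level $k$ of $\log\prod_J\exp L_J^{<k}$, where $J$ runs over the cells, and average over $a\in[0,1]$. Call the result $\ell^\varepsilon_{s,t}$. It is stationary. Inserting a point $u$ in a cell $[v,v']$ adds $\Gamma_{v,u,v'}$. Therefore $\ell^\varepsilon$ satisfies (18) up to an error $O(\varepsilon^{kH})$ in $L^2$, and
$$\ell^{\varepsilon/2}_{s,t}-\ell^\varepsilon_{s,t}=\frac1\varepsilon\int_s^t\Gamma_{(u-\varepsilon/2)\vee s,\;u,\;(u+\varepsilon/2)\wedge t}\,du .$$
Put $c_\varepsilon=\varepsilon^{-1}\mathbb E\Gamma_{0,\varepsilon/2,\varepsilon}=O(\varepsilon^{kH-1})$, and define
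$$L^k_{s,t}=\ell^1_{s,t}+\sum_{\varepsilon\le1}\big(\ell^{\varepsilon/2}_{s,t}-\ell^\varepsilon_{s,t}-c_\varepsilon\delta\big).$$

For $\varepsilon\le\delta$, the summand is the centered version of $\varepsilon^{-1}\int_s^t\Gamma_{u-\varepsilon/2,u,u+\varepsilon/2}\,du$, plus an endpoint term. The endpoint term obeys the bounds for a single $\Gamma$ at scale $\varepsilon$. The piece of range $r$ of the centered integral has norm at most a constant times
$$\varepsilon^{kH-1/2}\,\delta\,r^{-1/2}\quad(r\ge\delta),\qquad\varepsilon^{kH-1/2}\,\delta^{1/2}\quad(\varepsilon\le r<\delta).$$
The first bound is the triangle inequality. The second follows from (5) after cutting $[s,t]$ into $O(\delta/r)$ intervals of length at most $r$. Since $kH>1/2$, the sum over $\varepsilon\le\delta$ converges and belongs to $\mathcal Q_k^{1/2}$.

The remaining terms telescope to $\ell^{\varepsilon_0}_{s,t}-\delta\sum_{\varepsilon>\delta}c_\varepsilon$, where $\delta/2<\varepsilon_0\le\delta$. The first part is an average of sums of at most two terms $\Gamma$, so it belongs to $\mathcal Q_k^{1/2}$. The second is deterministic. It is $O(\delta^{kH})$ if $kH<1$, and $O(\delta(1+\log(1/\delta)))$ if $kH=1$.

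Thus $L^k$ is stationary, satisfies (18), and belongs to $\mathcal Q_k^{1-kH}$. It also belongs to $\mathcal Q_k^{1/2}$ unless $kH=1$, which can happen only at the last level. So the induction continues up to level $n$. At each level we take the continuous modification given by Kolmogorov's criterion.

In all cases $L^k-\mathbb EL^k\in\mathcal Q_k^{1/2}$. Applying (5) to each range gives, for every dyadic $I$,
$$\Big\|\sum_{J\in\mathcal D_\delta,\,J\subset I}(L^k_J-\mathbb EL^k_J)\Big\|_2\lesssim\delta^{kH-1/2}\big(1+\log(1/\delta)\big)\to0 .$$
This verifies assumption (b) for every $k>\kappa$. Lemma A.2 now applies to $\mathbf X=\exp L$ with $q=q_+$, and stationarity extends its bound to all intervals of length at most one. ∎

### A.6 Proof of Corollary 4.2

In both cases, Sections A.3 and A.4 provide $h$, matrices and an interval for which (8) holds with some $q\ge3$. Suppose that the supremum in the corollary is finite for some $\nu$ and $\lambda_0$.

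Almost surely $U$ is entire, so $|U|^\nu$ is subharmonic. Its supremum over $|\lambda|\le\lambda_0/2$ is thus at most three times its mean over $|\lambda|=\lambda_0$. Cauchy's estimates give $\|A(S^m_{s,t})\|_\nu\le C^m$ for $m\ge1$.

Hypercontractivity and Hölder's inequality give $\|F\|_2\le C_\nu^m\|F\|_\nu$ on $\mathcal P_m$. By (6), it follows that $|A(\mathbf s^m_{s,t})|\le C^m/\sqrt{m!}$. The left side of (8) is then at most $Ce^{C\lambda^2}$, which is impossible for $q\ge3$. ∎
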